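\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\W{\mathbb W}
\def\ED{\mathrm{ED}}
\def\AED{\mathrm{AED}}
\def\SM{\mathrm{SM}}
\def\NLL{\mathrm{NLL}}
\def\Gap{\mathrm{Gap}}
\def\dd{\,\mathrm d}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\sech}{sech}

\title{Alternating Energy Discrepancies:\\ An Optimal Rate of Convergence to Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energy discrepancy is a loss for energy-based models that needs neither scores nor Markov chain Monte Carlo. With Gaussian noise of variance $t$, it approaches the negative log-likelihood at the rate $1/t$, and this rate is exact. We introduce Alternating Energy Discrepancy (AED), an explicit signed sum of energy discrepancies whose noise variances are all at most $t$. It remains a multi-scale score matching loss with the data distribution as its unique minimiser. We show that it approaches the negative log-likelihood at the rate $t^{-K}$ when data and model have $2K$ moments, and at the rate $\exp(-ct^{1/3})$ when they are sub-exponential. For sub-Gaussian distributions, the bound is also proportional to the squared Wasserstein distance between data and model. The exponent $1/3$ is optimal among all linear combinations of Gaussian energy discrepancies that are minimised by the data distribution, and no combination that is convex in the energy improves on $1/t$. Finally, in fixed dimension $d$, AED approximates the negative log-likelihood up to a bias $\varepsilon$ with $\varepsilon^{-1}\mathrm{polylog}(1/\varepsilon)$ contrastive samples, whereas the usual stabilised energy discrepancy needs $\Omega(\varepsilon^{-1-d/2})$.
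\end{abstract}

\section{Introduction}
An Energy-Based Model (EBM) describes a probability density $p_{\mathrm{ebm}}\propto\exp(-U)$ through an energy function $U$. Because the normalising constant is unknown, the log-likelihood cannot be evaluated, and training relies on substitute losses. One would like a substitute to be minimised by the data distribution and to stay close to the negative log-likelihood.

\citet{schroder} proposed Energy Discrepancy (ED), which contrasts the energy of a data point with a smoothed energy at a perturbed point. Their interpolation theorem (Theorem 2 there) says that, for Gaussian noise of variance $t$, ED is the integral of the score matching loss over the noise scales in $[0,t]$. It also says that, up to a constant, ED lies within $\W_2^2(p_{\mathrm{data}},p_{\mathrm{ebm}})/2t$ of the negative log-likelihood. The error is a Kullback--Leibler divergence between Gaussian convolutions. For sub-Gaussian distributions its asymptotics are known, and it has order exactly $1/t$ unless the two means agree \citep{chen,katsevich}.

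High accuracy therefore requires large noise. This is expensive, because in dimension $d$ only a fraction of order $t^{-d/2}$ of the contrastive samples lands near the data. In this paper we determine how closely Gaussian energy discrepancies can approximate maximum likelihood when no noise variance may exceed $t$.

We make three contributions. 1) We construct an alternating sum of $K$ energy discrepancies which keeps the score matching representation and improves the rate in the interpolation theorem from $1/t$ to $t^{-K}$. For light tails, a suitable $K$ gives $\exp(-ct^{1/3})$ (Theorem~\ref{thm:main}). 2) We prove that the exponent $1/3$ is optimal, and that a faster rate than $1/t$ requires both a tail condition and giving up convexity in $U$ (Theorem~\ref{thm:lower}). 3) We show that the improvement survives Monte Carlo approximation, where it removes the dimension from the polynomial exponent of the number of contrastive samples (Theorem~\ref{thm:finite}).

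\section{Training of Energy-Based Models with Gaussian Perturbations}
We write $\mu=p_{\mathrm{data}}$ and $\nu=p_{\mathrm{ebm}}\propto\exp(-U)$ for the data and the model on $\R^d$. Let $\gamma_s$ be the density of $\mathcal N(0,sI)$, and set $\mu_s=\gamma_s*\mu$, $\nu_s=\gamma_s*\nu$ and $\exp(-U_s)=\gamma_s*\exp(-U)$. The three losses of interest are
\begin{gather*}
\ED_s(\mu,U)=\E_\mu[U]-\E_{\mu_s}[U_s],\qquad \NLL(\mu,U)=-\E_\mu[\log\nu],\\
\SM(\mu,U)=\E_\mu\big[-\Delta U+\tfrac12\|\nabla U\|^2\big].
\end{gather*}
We call $(\mu,\nu)$ \emph{admissible} if both densities are positive, $\mu$ has a finite second moment, and $\log\mu,\log\nu\in L^1(\mu)$. Losses are always evaluated on admissible pairs. Then $\log\mu_s$ and $\log\nu_s$ are bounded above and grow at most quadratically in absolute value, so $\ED_s$ is finite. The normalising constant cancels from $\ED_s$, and therefore
\begin{equation}\label{eq:kl}
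\ED_s(\mu,U)=\NLL(\mu,U)+\E_{\mu_s}[\log\mu_s]-\KL{\mu_s}{\nu_s}.
\end{equation}
In the Gaussian case, the interpolation theorem of \citet{schroder} consists of the two statements
\begin{align}
\ED_t(\mu,U)&=\int_0^t\SM(\mu_s,U_s)\dd s,\label{eq:sm}\\
\KL{\mu_t}{\nu_t}&\le\frac1{2t}\W_2^2(\mu,\nu).\label{eq:wu}
\end{align}
The first holds when $U$ is regular enough for integration by parts. The second is an inequality of Wu \citep[see][]{raginsky}.

We will study finite linear combinations $\mathcal L=\sum_ja_j\ED_{t_j}$. We call $\mathcal L$ \emph{proper} if $\mathcal L(\mu,U)\ge\mathcal L(\mu,-\log\mu)$ for all admissible pairs, and we measure its distance from maximum likelihood by
\[
\Gap_{\mathcal L}(\mu,\nu):=\mathcal L(\mu,U)-\mathcal L(\mu,-\log\mu)-\KL\mu\nu .
\]
If $\sum_ja_j=1$, then \eqref{eq:kl} gives
\begin{equation}\label{eq:gap}
\Gap_{\mathcal L}(\mu,\nu)=\mathcal L(\mu,U)-\NLL(\mu,U)-c_{\mathcal L}(\mu)=-\sum_ja_j\KL{\mu_{t_j}}{\nu_{t_j}},
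\end{equation}
where $c_{\mathcal L}(\mu)=\sum_ja_j\E_{\mu_{t_j}}[\log\mu_{t_j}]$ does not depend on $U$. For $\mathcal L=\ED_t$ this is the error controlled by \eqref{eq:wu}.

Tails are described by two classes of distributions. With $x,x'$ independent samples from the distribution, let
\begin{align*}
\mathcal M_n(\sigma)&:\quad (\E\|x\|^k)^{1/k}\le\sigma k\ \text{ for all integers }1\le k\le n,\\
\mathcal G(\sigma)&:\quad \E\exp\big(\langle x,x'\rangle/\sigma^2\big)\le2 .
\end{align*}
For some finite $\sigma$, a distribution with $n$ moments lies in $\mathcal M_n(\sigma)$, a sub-exponential one in $\mathcal M_\infty(\sigma)$, and a sub-Gaussian one in $\mathcal G(\sigma)$. For example, if $\E e^{\langle\theta,x\rangle}\le e^{v\|\theta\|^2/2}$ for all $\theta$, the expectation defining $\mathcal G(\sigma)$ is at most $(1-v^2/\sigma^4)^{-d/2}$, and $\sigma^2=v\sqrt{2d}$ suffices. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\xi$ is standard Gaussian.

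\section{Alternating Energy Discrepancies}
The idea is already visible with two noise scales. If $\KL{\mu_s}{\nu_s}=\beta_1/s+O(s^{-2})$, then the leading error cancels from
\[
2\,\ED_t-\ED_{t/2}=\int_0^{t/2}\SM(\mu_s,U_s)\dd s+2\int_{t/2}^t\SM(\mu_s,U_s)\dd s .
\]
This is Richardson extrapolation. One coefficient on the left is negative, yet both weights on the right are positive, so the loss is still proper. To continue to high order, we need noise scales that preserve this positivity. We also need an expansion of the error of ED whose remainder is controlled explicitly in the order.

\begin{proposition}\label{prop:exp}
Let $K\ge1$. In each of the following cases there are numbers $\beta_1,\dots,\beta_{K-1}$, independent of $s$, such that $\mathcal R(s)=\KL{\mu_s}{\nu_s}-\sum_{k=1}^{K-1}\beta_ks^{-k}$ obeys the stated bound.
\begin{enumerate}
\item If $\mu,\nu\in\mathcal M_{2K}(\sigma)$, then $|\mathcal R(s)|\le(CK\sigma^2/s)^K$ for all $s>0$.
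\item If $\mu,\nu\in\mathcal G(\sigma)$, then $|\mathcal R(s)|\le9H^2(192K\sigma^2/s)^K$ for all $s\ge768K\sigma^2$, where $H^2=\int(\sqrt{\mu_{\sigma^2}}-\sqrt{\nu_{\sigma^2}})^2$.
\end{enumerate}
\end{proposition}

The two cases are proved in Appendices~\ref{app:moments} and~\ref{app:subg}.

\subsection{An alternating approach to the likelihood limit}
We place the inverse noise variances at the extremal points of a Chebyshev polynomial.

\begin{definition}[Alternating Energy Discrepancy]\label{def:aed}
For $t>0$ and an integer $K\ge1$, define $t=t_1>t_2>\dots>t_K$ by
\[
t_j=t\,\frac{\sin^2(\pi/2K)}{\sin^2(j\pi/2K)} .
\]
The alternating energy discrepancy of order $K$ is
\[
\AED_{t,K}:=2\sum_{j=1}^{K-1}(-1)^{j-1}\ED_{t_j}+(-1)^{K-1}\ED_{t_K}.
\]
\end{definition}

The first three orders are $\ED_t$, $\,2\ED_t-\ED_{t/2}$ and $2\ED_t-2\ED_{t/3}+\ED_{t/4}$. The coefficients always sum to one, so \eqref{eq:gap} applies. Our main result is the following.

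\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $d,K\ge1$ and $t,\sigma>0$.
\begin{enumerate}
\item The loss $\AED_{t,K}(\mu,\cdot)$ is minimised exactly when $\exp(-U)\propto\mu$. Whenever \eqref{eq:sm} holds at $t_1,\dots,t_K$,
\[
\AED_{t,K}(\mu,U)=\int_0^t\lambda(s)\,\SM(\mu_s,U_s)\dd s,
\]
where $\lambda=1$ on $(0,t_K]$, and on $(t_{j+1},t_j]$ with $j<K$ we have $\lambda=2$ for odd $j$ and $\lambda=0$ for even $j$.
\item If $\mu,\nu\in\mathcal M_{2K}(\sigma)$, then
\[
\big|\AED_{t,K}(\mu,U)+\E_\mu[\log\nu]-c(t,K)\big|\le\Big(\frac{CK^3\sigma^2}{t}\Big)^K,
\]
where $c(t,K)=c_{\AED_{t,K}}(\mu)$ is independent of $U$.
\item If $\mu,\nu\in\mathcal G(\sigma)$ and $t\ge CK^3\sigma^2$, then
\[
\big|\AED_{t,K}(\mu,U)+\E_\mu[\log\nu]-c(t,K)\big|\le\Big(\frac{CK^3\sigma^2}{t}\Big)^K\min\Big\{\frac{\W_2^2(\mu,\nu)}{2\sigma^2},\ \KL\mu\nu\Big\}.
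\]
\end{enumerate}
For $t\ge eC\sigma^2$ and $K=\lfloor(t/eC\sigma^2)^{1/3}\rfloor$, the factor $(CK^3\sigma^2/t)^K$ is at most $\exp(-c(t/\sigma^2)^{1/3})$.
\end{theorem}

At $K=1$, the third statement gives back the order $\W_2^2/t$ of \eqref{eq:wu}. Each further noise scale gains one power of $t$. The dimension enters only through $\sigma$. The other end of the interpolation is unchanged: since $\lambda\ge0$, the ratio $\AED_{t,K}/\int_0^t\lambda$ tends to $\SM(\mu,U)$ as $t\to0$ whenever $s\mapsto\SM(\mu_s,U_s)$ is continuous at zero. The proof is in Appendix~\ref{app:main}.

\textbf{Connection to the best approximating model.} Suppose that $\delta=(CK^3\sigma^2/t)^K<1$ in the third statement. Then the excess of AED over its minimum lies between $(1-\delta)\KL\mu\nu$ and $(1+\delta)\KL\mu\nu$. Hence a minimiser of AED over any family of models in $\mathcal G(\sigma)$, even a misspecified one, attains the smallest Kullback--Leibler divergence in that family up to the factor $(1+\delta)/(1-\delta)$.

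\subsection{Choices for the noise scales and coefficients}
One may ask whether more noise scales, or other coefficients, would do better. The next result places no restriction on either.

\begin{theorem}\label{thm:lower}
Let $d\ge1$ and $t,\sigma>0$. Let $\mathcal L=\sum_ja_j\ED_{t_j}$ be any finite combination with real coefficients and distinct $t_j\in(0,t]$. Let $\mathcal P$ be the set of admissible pairs $\mu\ne\nu$ in $\mathcal G(\sigma)\cap\mathcal M_\infty(\sigma)$ with $\W_2(\mu,\nu)\le\sigma$.
\begin{enumerate}
\item If $\mathcal L$ is proper, then
\[
\sup_{\mathcal P}|\Gap_{\mathcal L}|\ge\exp\big(-C(1+t/\sigma^2)^{1/3}\big).
\]
\item If $U\mapsto\mathcal L(\mu,U)$ is convex for every $\mu$, then all $a_j\ge0$, and
\[
\sup_{\mathcal P}\frac{|\Gap_{\mathcal L}|}{\W_2^2}\ge\frac1{2t}.
\]
\end{enumerate}
\end{theorem}

Together, the two theorems show that for large $t/\sigma^2$ the best worst-case error of a proper combination is
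\[
\exp\big(-\Theta\big((t/\sigma^2)^{1/3}\big)\big).
\]
The lower bound already holds for a Gaussian data distribution and a model that mixes two Gaussians. Taking $\sigma^2=t$ in it shows that, without a tail condition, no proper combination improves the order $\W_2^2/t$. Ornstein--Uhlenbeck perturbations are covered as well, with $t$ the effective noise variance, since they give Gaussian energy discrepancies after a time change \citep[Proposition 1]{schroder}. We prove Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}.

\section{Training Energy-Based Models with Alternating Energy Discrepancy}
In practice, $U_s$ is estimated from $M$ contrastive samples. Draw $x_0\sim\mu$, $y=x_0+\sqrt s\,\xi_0$ and $x_i=y+\sqrt s\,\xi_i$ for $i=1,\dots,M$, with independent standard Gaussians $\xi_i$, and set
\[
\ED^M_s(\mu,U):=\E\Big[\log\frac1{M+1}\sum_{i=0}^M\exp\big(U(x_0)-U(x_i)\big)\Big].
\]
Up to an additive constant, this is the expectation of the $w$-stabilised loss of \citet{schroder} with $w=1$, the value used in their main experiments. We define $\AED^M_{t,K}$ by replacing each $\ED_{t_j}$ in Definition~\ref{def:aed} with $\ED^M_{t_j}$. An unbiased estimate of it takes $KM+1$ energy evaluations per data point and no spatial gradients.

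\begin{theorem}\label{thm:finite}
Let $M\ge2$.
\begin{enumerate}
\item Suppose that $\mu,\nu\in\mathcal M_\infty(\sigma)$ and $e^{-B(1+\|x\|^2)}\le\nu(x)\le B$ for all $x$. There is $A=A(d)$ such that, with $K=\lceil\log M\rceil$ and $t=A^2\sigma^2K^3$,
\[
\big|\AED^M_{t,K}(\mu,U)-\NLL(\mu,U)-c(t,K)\big|\le C_{d,\sigma,B}\,\frac{(\log M)^{2d+3}}{M}.
\]
\item Let $\mu=\mathcal N(0,I)$. For every $t>0$ and $c_0\in\R$, one of the two models $\mathcal N(0,I)$ and $\mathcal N(e_1,I)$ satisfies
\[
\big|\ED^M_t(\mu,U)-\NLL(\mu,U)-c_0\big|\ge c_d\,M^{-2/(d+2)},
\]
where $c_d>0$ depends only on $d$.
\end{enumerate}
\end{theorem}

Thus a single noise scale, however it is tuned, needs $\Omega(\varepsilon^{-1-d/2})$ energy evaluations to approximate the negative log-likelihood with bias $\varepsilon$. In fixed dimension, the alternating loss needs $\varepsilon^{-1}\mathrm{polylog}(1/\varepsilon)$. The proof is in Appendix~\ref{app:finite}.

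\section{Related Work}
\textbf{Related loss functions.} Energy discrepancy and its stabilisation are due to \citet{schroder}. Identity \eqref{eq:kl} expresses it as a KL contraction \citep{lyu}, and the same population objective underlies diffusion recovery likelihood \citep{gao}. The constant weight in \eqref{eq:sm} is the likelihood weighting of \citet{song} for score matching \citep{hyvarinen}. Theorem~\ref{thm:main} shows that, on a bounded range of noise scales and with scores induced by one energy function, an oscillating weight is much closer to the likelihood. The loss $\ED^M_s$ has the form of ranking noise contrastive estimation, and Appendix~\ref{app:finite-lower} uses the symmetrisation that underlies the consistency of that method \citep{ma}.

\textbf{Divergences at large noise.} \citet{chen} prove for sub-Gaussian distributions that $\KL{\mu_t}{\nu_t}$ is asymptotic to an explicit multiple of $t^{-k}$, where $k$ is the order of the first moment in which $\mu$ and $\nu$ differ. \citet{katsevich} obtain an expansion to all orders for compactly supported distributions, with a dimension-dependent constant in the remainder; see \citet{fan} for group orbits. These are the closest predecessors of Proposition~\ref{prop:exp}. What it adds is a dimension-free remainder under $2K$ moments alone, and a remainder proportional to $H^2$ in the sub-Gaussian case. \citet{guo} study smoothness in the signal-to-noise ratio for the minimum mean-square error, using the Hermite differentiation formula that we also use. They observe that analyticity at zero can fail even for binary inputs. \citet{klartag} study contraction coefficients along the heat flow. All of these results describe a single noise scale. We are not aware of earlier upper or lower bounds of the type in Theorems~\ref{thm:main} and~\ref{thm:lower}.

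\textbf{Extrapolation and quadrature.} Richardson extrapolation is a classical device; \citet{bach} discusses its uses in machine learning, and \citet{krebsbach} study Chebyshev-type nodes for it. Lemma~\ref{lem:cheb} below is a classical property of Chebyshev extrema, equivalent to the Korkin--Zolotarev orthogonality of the sign of a Chebyshev polynomial of the second kind. The last step of our lower bound adapts the classical argument that a positive quadrature rule of degree $n$ has a node within $O(n^{-2})$ of each endpoint. \citet{gatmiry} use polynomial approximation along the diffusion time for a different purpose, namely high-accuracy sampling.

\section{Discussion and Outlook}
The rate $1/t$ in the interpolation theorem is the best that a combination of Gaussian energy discrepancies can achieve while staying convex in the energy. If one asks only that the data distribution minimise the loss, the optimal rate for light tails is $\exp(-\Theta(t^{1/3}))$, and coefficients from $\{\pm1,\pm2\}$ attain it.

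\textbf{Limitations:} Our results concern expected losses. We do not analyse optimisation or the variance of stochastic gradients, and we report no experiments. By Theorem~\ref{thm:lower}, AED is not convex in $U$ in general when $K\ge2$. For finite $M$ we prove that it is close to the negative log-likelihood, but not that it is exactly proper. The constant and the logarithmic factor in Theorem~\ref{thm:finite} grow quickly with $d$, and that theorem makes no comparison with methods that draw contrastive samples from a proposal fitted to the data.

\textbf{Outlook:} The best constant in front of $t^{1/3}$ remains open. It would also be interesting to find the optimal combinations for Bernoulli perturbations on discrete spaces.

\begin{thebibliography}{99}
\bibitem[Bach(2020)]{bach} F.~Bach. On the effectiveness of Richardson extrapolation in machine learning. arXiv:2002.02835, 2020.
\bibitem[Borell(1982)]{borell} C.~Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 180:225--234, 1982.
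\bibitem[Chen and Niles-Weed(2020)]{chen} H.-B.~Chen and J.~Niles-Weed. Asymptotics of smoothed Wasserstein distances. arXiv:2005.00738, 2020.
\bibitem[Fan et~al.(2023)]{fan} Z.~Fan, Y.~Sun, T.~Wang and Y.~Wu. Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. \emph{Comm. Pure Appl. Math.}, 76, 2023.
\bibitem[Gao et~al.(2021)]{gao} R.~Gao, Y.~Song, B.~Poole, Y.~N.~Wu and D.~P.~Kingma. Learning energy-based models by diffusion recovery likelihood. \emph{ICLR}, 2021.
\bibitem[Gatmiry et~al.(2026)]{gatmiry} K.~Gatmiry, S.~Chen and A.~Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.
\bibitem[Guo et~al.(2011)]{guo} D.~Guo, Y.~Wu, S.~Shamai and S.~Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inf. Theory}, 57, 2011.
\bibitem[Hyv\"arinen(2005)]{hyvarinen} A.~Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{JMLR}, 6:695--709, 2005.
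\bibitem[Katsevich and Bandeira(2020)]{katsevich} A.~Katsevich and A.~S.~Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. arXiv:2006.15202, 2020.
\bibitem[Klartag and Ordentlich(2024)]{klartag} B.~Klartag and O.~Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.
\bibitem[Krebsbach et~al.(2022)]{krebsbach} M.~Krebsbach, B.~Trauzettel and A.~Calzona. Optimization of Richardson extrapolation for quantum error mitigation. arXiv:2201.08080, 2022.
\bibitem[Lyu(2011)]{lyu} S.~Lyu. Unifying non-maximum likelihood learning objectives with minimum KL contraction. \emph{NeurIPS}, 2011.
\bibitem[Ma and Collins(2018)]{ma} Z.~Ma and M.~Collins. Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. arXiv:1809.01812, 2018.
\bibitem[Nelson(1973)]{nelson} E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.}, 12:211--227, 1973.
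\bibitem[Raginsky and Sason(2012)]{raginsky} M.~Raginsky and I.~Sason. Concentration of measure inequalities in information theory, communications and coding. arXiv:1212.4663, 2012.
\bibitem[Schr\"oder et~al.(2023)]{schroder} T.~Schr\"oder, Z.~Ou, J.~N.~Lim, Y.~Li, S.~J.~Vollmer and A.~B.~Duncan. Energy discrepancies: a score-independent loss for energy-based models. \emph{NeurIPS}, 2023. arXiv:2307.06431.
\bibitem[Song et~al.(2021)]{song} Y.~Song, C.~Durkan, I.~Murray and S.~Ermon. Maximum likelihood training of score-based diffusion models. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix
\section{Proofs and Derivations}
We first prove Proposition~\ref{prop:exp}, then deduce Theorem~\ref{thm:main}, and finally prove Theorem~\ref{thm:lower}.

The first two subsections share the following notation. Set $n=2K$. For functions of $z\in\R^d$, the expectation $\E_\gamma$ and the norms $\|\cdot\|_p$ refer to the standard Gaussian measure. Let
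\[
L_x(r,z)=\exp\big(r\langle x,z\rangle-r^2\|x\|^2/2\big),\qquad f_r=\E_{x\sim\mu}L_x(r,\cdot),\qquad g_r=\E_{x\sim\nu}L_x(r,\cdot).
\]
Thus $f_r$ and $g_r$ are the densities of $rx+\xi$ relative to the standard Gaussian measure. With $\phi(a,b)=a\log(a/b)-a+b\ge0$, define
\[
G(r)=\E_\gamma[\phi(f_r,g_r)].
\]
The substitution $z\mapsto-z$ shows that $G$ is even, and rescaling gives $\KL{\mu_s}{\nu_s}=G(s^{-1/2})$.

Let $J_k$ be the orthogonal projection onto the Hermite polynomials of total degree $k$. For $r\in[0,1]$, the Ornstein--Uhlenbeck operator is $T_rh(z)=\E\,h(rz+\sqrt{1-r^2}\,\xi)$, and $T_r=\sum_kr^kJ_k$ on $L^2$. We use hypercontractivity \citep{nelson} and reverse hypercontractivity \citep{borell} in the forms
\begin{align}
\|J_kh\|_p&\le(p-1)^{k/2}\|J_kh\|_2&&\text{for }p\ge2,\label{eq:hyp}\\
\|T_rh\|_q&\ge\|h\|_p&&\text{for }h>0,\ q<p<1,\ r^2\le\tfrac{1-p}{1-q}.\label{eq:rev}
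\end{align}

\subsection{Expansion under Finitely Many Moments}\label{app:moments}
The idea is to expand $\phi(f_r,g_r)$ where both densities are close to one, and to control the remaining region by a single function $\Theta$.

\begin{proof}[Proof of Proposition~\ref{prop:exp}, part 1]
Fix $r\in\R$ and put $\alpha=\sigma\sqrt n\,|r|$.

\emph{Step 1: expansion of the densities.} With $\mathrm{He}_k$ the probabilists' Hermite polynomials,
\[
\partial_r^kL_x(r,z)=\|x\|^k\,\mathrm{He}_k\big(\langle x,z-rx\rangle/\|x\|\big)\,L_x(r,z),
\]
which is read as zero for $x=0$ and $k\ge1$. Shifting $z$ by $rx$ shows that $\|\partial_r^nL_x(r,\cdot)\|_1\le\|x\|^n\sqrt{n!}$ for every $r$. Define
\[
h_k=\frac1{k!}\E_{x\sim\mu}[\partial_r^kL_x(0,\cdot)],\qquad f^\circ_r=1+\sum_{k=1}^{n-1}r^kh_k,
\]
and define $\tilde h_k$ and $g_r^\circ$ in the same way from $\nu$. Taylor's formula with integral remainder and the bound $n!\ge(n/e)^n$ give
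\[
\|f_r-f_r^\circ\|_1\le\frac{(|r|\sigma n)^n}{\sqrt{n!}}\le(\sqrt e\,\alpha)^n .
\]
By \eqref{eq:hyp} and monotonicity of the norms, $\|\mathrm{He}_k\|_p\le p^{k/2}\sqrt{k!}$ for all $p\ge1$. Minkowski's inequality then yields, for $1\le k<n$,
\[
\|h_k\|_{n/k}\le\frac{(\sigma k)^k(n/k)^{k/2}}{\sqrt{k!}}\le(\sigma\sqrt{en})^k .
\]
The same bounds hold for $\nu$. Define the functions of $z$
\[
\Lambda=\max_{1\le k<n}\max\{|h_k|,|\tilde h_k|\}^{1/k},\qquad
\Theta=(6|r|\Lambda)^n+4|f_r-f_r^\circ|+4|g_r-g_r^\circ| .
\]
Then $\E_\gamma[\Lambda^n]\le2n(\sigma\sqrt{en})^n$, and hence $\E_\gamma[\Theta]\le(C\alpha)^n$.

\emph{Step 2: the approximating polynomial.} The function $\phi$ extends holomorphically to a neighbourhood of $\{|a-1|\le\frac12,\ |b-1|\le\frac12\}\subset\mathbb C^2$, and it is bounded and Lipschitz on this set. Fix $z$. For complex $\zeta$ with $3\Lambda|\zeta|\le1$, the pair $(f_\zeta^\circ,g_\zeta^\circ)$ belongs to the set. By Cauchy's estimates,
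\[
\phi(f_\zeta^\circ,g_\zeta^\circ)=\sum_{k\ge1}b_k\zeta^k,\qquad|b_k|\le C(3\Lambda)^k .
\]
Each $b_k$ is a polynomial in the $h_i$ and $\tilde h_i$, and it is integrable for $k<n$. Put $\pi_r=\sum_{k=1}^{n-1}b_kr^k$ and $P(r)=\E_\gamma[\pi_r]$.

\emph{Step 3: the region $\Theta\le1$.} Here $|r|\Lambda\le1/6$, so $f_r^\circ$ and $g_r^\circ$ are within $1/5$ of one, and $f_r$ and $g_r$ are within $1/5+1/4<1/2$ of one. Therefore
\[
|\phi(f_r,g_r)-\pi_r|\le C\big(|f_r-f_r^\circ|+|g_r-g_r^\circ|\big)+C\sum_{k\ge n}(3|r|\Lambda)^k\le C\Theta .
\]

\emph{Step 4: the region $\Omega=\{\Theta>1\}$.} Here $(6|r|\Lambda)^k\le\Theta$ for $0\le k\le n$. Summing geometric series gives $|\pi_r|\le C\Theta$ and $f_r,g_r\le2\Theta$. Since $0\le\phi(f_r,g_r)\le f_r\log(f_r/g_r)+g_r$, it remains to bound $\E_\gamma[\mathbf 1_\Omega f_r\log(f_r/g_r)]$ from above.

Let $x\sim\mu$, $x'\sim\nu$ and $\xi$ be independent. Joint convexity of $a\log(a/b)$ gives $f_r\log(f_r/g_r)\le\E_{x,x'}[L_x\log(L_x/L_{x'})]$. After the shift $z=rx+\xi$ we obtain
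\[
\E_\gamma\big[\mathbf 1_\Omega f_r\log(f_r/g_r)\big]\le\E\big[\mathbf 1_\Omega(rx+\xi)\,(V|N|+V^2/2)\big].
\]
Here $V=|r|\|x-x'\|$, and $N$ is the component of $\xi$ along $x-x'$, which is standard normal and independent of $V$. We have $\E V^n\le(2\sqrt n\,\alpha)^n$ and $\E|N|^n\le n^{n/2}$. Since $a$ and $a^2$ are at most $1+a^n$ for $a\ge0$,
\[
V|N|+V^2/2\le2n+n(V|N|/n)^n+n(V/\sqrt n)^n .
\]
Moreover $\mathbb P(rx+\xi\in\Omega)=\E_\gamma[\mathbf 1_\Omega f_r]\le2\E_\gamma[\Theta]$. The expectation in question is therefore at most $4n\E_\gamma[\Theta]+2n(2\alpha)^n\le(C\alpha)^n$.

Steps 3 and 4 give $|G(r)-P(r)|\le(C\sigma\sqrt n\,|r|)^n$ for all real $r$. As $G$ is even, the bound persists when $P$ is replaced by its even part. This is a polynomial in $r^2$ of degree at most $K-1$ without constant term. Setting $r=s^{-1/2}$ completes the proof.
\end{proof}

\subsection{Expansion with a Relative Remainder}\label{app:subg}
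We now keep a factor $(f_r-g_r)^2$ in every term of the expansion.

\begin{proof}[Proof of Proposition~\ref{prop:exp}, part 2]
By scaling, assume $\sigma=1$. Gaussian integration gives $\E_\gamma[L_x(1,\cdot)L_{x'}(1,\cdot)]=e^{\langle x,x'\rangle}$ and $T_rL_x(1,\cdot)=L_x(r,\cdot)$. Thus $\|f_1\|_2^2,\|g_1\|_2^2\le2$, and $f_r=T_rf_1$, $g_r=T_rg_1$ for $r\in[0,1]$. For $\theta\in[0,1]$ set
\[
D=f_1-g_1,\qquad m_\theta=\theta f_1+(1-\theta)g_1,\qquad\delta_\theta=m_\theta-1 .
\]
Both $D$ and $\delta_\theta$ have mean zero. We have $\|\delta_\theta\|_{4/3}\le\|\delta_\theta\|_2\le1$ and, by H\"older's inequality,
\[
\|D\|_{4/3}\le\|\sqrt{f_1}-\sqrt{g_1}\|_2\,\|\sqrt{f_1}+\sqrt{g_1}\|_4\le3H .
\]

\emph{Step 1: positive and negative moments.} For $h\in L^2$, \eqref{eq:hyp} gives $\|J_kh\|_2^2=\E_\gamma[hJ_kh]\le3^{k/2}\|h\|_{4/3}\|J_kh\|_2$. A second application gives $\|J_kh\|_{2n}\le(6n)^{k/2}\|h\|_{4/3}$. Write $\kappa=\sqrt{6n}\,|\zeta|$. If $h$ has mean zero, then $T_\zeta h:=\sum_{k\ge1}\zeta^kJ_kh$ is an $L^{2n}$-valued holomorphic function on $\{\kappa<1\}$, and
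\begin{equation}\label{eq:pos}
\|T_\zeta h\|_{2n}\le2\kappa\|h\|_{4/3}\qquad\text{for }\kappa\le1/2 .
\end{equation}
Next, $1=\E_\gamma[m_\theta]\le(\E_\gamma[m_\theta^{1/2}])^{2/3}(\E_\gamma[m_\theta^2])^{1/3}$ implies $\|m_\theta\|_{1/2}\ge1/2$. So \eqref{eq:rev} with $p=1/2$ and $q=-2$ gives
\begin{equation}\label{eq:neg}
\|1/T_rm_\theta\|_2\le2\qquad\text{for }r^2\le1/6 .
\end{equation}

\emph{Step 2: a holomorphic approximation.} Taylor's formula for $\phi$ in its first argument gives
\[
G(r)=\int_0^1(1-\theta)\,\E_\gamma\Big[\frac{(T_rD)^2}{1+T_r\delta_\theta}\Big]\dd\theta .
\]
We insert $\frac1{1+a}=\sum_{i=0}^{n-3}(-a)^i+\frac{(-a)^{n-2}}{1+a}$. The finite sum contributes $Q(r)$, where
\[
Q(\zeta)=\int_0^1(1-\theta)\sum_{i=0}^{n-3}\E_\gamma\big[(T_\zeta D)^2(-T_\zeta\delta_\theta)^i\big]\dd\theta .
\]
Now let $r=s^{-1/2}$ with $s\ge768K$, so that $\kappa=\sqrt{12K}\,r\le1/8$. H\"older's inequality, with $n$ factors in $L^{2n}$ and one in $L^2$, together with \eqref{eq:pos} and \eqref{eq:neg}, gives
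\[
|G(r)-Q(r)|\le9H^2(2\kappa)^n .
\]

\emph{Step 3: truncation.} The function $Q$ is holomorphic and vanishes at zero. It is even because $J_kh$ has parity $(-1)^k$ in $z$. On the disc $\sqrt{6n}\,|\zeta|\le1/4$, \eqref{eq:pos} gives $|Q|\le\frac92H^2\sum_{i\ge0}2^{-i-2}=\frac94H^2$. By Cauchy's estimates, $Q(r)$ differs from its Taylor polynomial of degree less than $n$ by at most $\frac94H^2\sum_{k\ge n}(4\kappa)^k\le\frac92H^2(4\kappa)^n$. The two errors sum to at most $9H^2(4\kappa)^n=9H^2(192K/s)^K$.
\end{proof}

\subsection{Proof of the Interpolation Theorem \ref{thm:main}}\label{app:main}
Let $a_j$ be the coefficients in Definition~\ref{def:aed}, and let $u_j=1/t_j=u_K\sin^2(j\pi/2K)$. We have
\begin{equation}\label{eq:nodes}
\sum_j|a_j|=2K-1\le2^K,\qquad t_j\ge t_K=t\sin^2(\pi/2K)\ge t/K^2 .
\end{equation}

\begin{lemma}\label{lem:cheb}
Every polynomial $P$ of degree less than $K$ satisfies $\sum_{j=1}^Ka_jP(u_j)=P(0)$.
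\end{lemma}
\begin{proof}
The function $F(\theta)=P(u_K\sin^2(\theta/2))$ is an even trigonometric polynomial of degree less than $K$. For integers $|m|<K$ we have $\sum_{j=0}^{2K-1}(-1)^je^{imj\pi/K}=0$, so $\sum_{j=0}^{2K-1}(-1)^jF(j\pi/K)=0$. Pairing the terms $j$ and $2K-j$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The partial sums $\lambda_j=a_1+\dots+a_j$ equal $2,0,2,0,\dots$ for $j<K$, and $\lambda_K=1$. Summation by parts gives
\[
\AED_{t,K}=\ED_{t_K}+\sum_{j=1}^{K-1}\lambda_j\big(\ED_{t_j}-\ED_{t_{j+1}}\big).
\]
Together with \eqref{eq:sm}, this is the score matching representation. By \eqref{eq:kl},
\[
\ED_s(\mu,U)-\ED_s(\mu,-\log\mu)=\KL\mu\nu-\KL{\mu_s}{\nu_s},
\]
which is nondecreasing in $s$ by the data processing inequality. Hence $\AED_{t,K}(\mu,U)-\AED_{t,K}(\mu,-\log\mu)$ is at least the value of this expression at $s=t_K$. By the chain rule, that value is the mean over $y\sim\mu_s$ of the divergence between the posteriors $\mu(x)\gamma_s(y-x)/\mu_s(y)$ and $\nu(x)\gamma_s(y-x)/\nu_s(y)$. It is nonnegative, and it vanishes only if $\mu/\nu$ is almost everywhere constant. This proves part 1.

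By Lemma~\ref{lem:cheb}, the polynomial in Proposition~\ref{prop:exp} cancels from \eqref{eq:gap}. Thus
\[
|\Gap_{\AED_{t,K}}(\mu,\nu)|\le\sum_j|a_j|\,|\mathcal R(t_j)| .
\]
Part 2 now follows from \eqref{eq:nodes} and the first part of the proposition. For $t\ge768K^3\sigma^2$, the second part of the proposition applies at every $t_j$ and bounds the sum by $9H^2(384K^3\sigma^2/t)^K$. Finally,
\[
H^2\le\KL{\mu_{\sigma^2}}{\nu_{\sigma^2}}\le\min\Big\{\frac{\W_2^2(\mu,\nu)}{2\sigma^2},\ \KL\mu\nu\Big\}
\]
by \eqref{eq:wu} and data processing, which proves part 3. The stated choice of $K$ satisfies $(CK^3\sigma^2/t)^K\le e^{-K}$ and $K\ge\frac12(t/eC\sigma^2)^{1/3}$.
\end{proof}

\subsection{Proof of the Optimality Theorem \ref{thm:lower}}\label{app:lower}
Put $u_j=1/t_j$ and $W(u)=\sum_{j:\,u_j\le u}a_j$. The function $W$ is bounded and vanishes on $[0,1/t)$. We test $\mathcal L$ on the pairs
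\begin{equation}\label{eq:pair}
\mu=\mathcal N(\rho e_1,\eta I),\qquad
\nu=\frac{e^b\,\mathcal N(\rho e_1,\eta I)+e^{-b}\,\mathcal N(-\rho e_1,\eta I)}{2\cosh b},
\end{equation}
with $\rho,\eta>0$ and $b\in\R$. Let $Y_u\sim\mathcal N(u,u)$ and define
\[
\ell(b)=\log(1+e^{-2b}),\qquad R(u,b)=\E\,\ell(b+Y_u).
\]
Evaluating the density ratio gives $\KL{\mu_s}{\nu_s}=\ell(b)-R(\rho^2/(s+\eta),b)$ for $s\ge0$. Since $R(u,b)\to0$ as $u\to\infty$, letting $\eta\to0$ yields
\begin{equation}\label{eq:limit}
\mathcal L(\mu,U)-\mathcal L(\mu,-\log\mu)\to\sum_ja_jR(\rho^2u_j,b),\qquad\KL\mu\nu\to R(0,b).
\end{equation}
The density of $Y_u$ is $\gamma_u(y)e^{y-u/2}$, so for nonnegative $F$,
\begin{equation}\label{eq:tilt}
\E[e^{-Y_u}F(Y_u)]=e^{-u/2}\,\E F(\sqrt u\,\xi),\qquad\E[e^{-2Y_u}F(Y_u)]=\E F(-Y_u).
\end{equation}

We first translate properness and convexity into sign conditions.

\begin{lemma}\label{lem:signs}
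If $\mathcal L$ is proper, then $W\ge0$. If $\mathcal L(\mu,\cdot)$ is convex for every $\mu$, then all $a_j\ge0$.
\end{lemma}
\begin{proof}
Let $v>0$ differ from all $u_j$, and take $b=\rho^2v$. With $\psi(x)=\log(1+x)/x\in(0,1)$, \eqref{eq:tilt} gives
\[
e^{2b}R(\rho^2u,b)=\E\,\psi\big(\exp(2Y_{\rho^2u}-2\rho^2v)\big).
\]
As $\rho\to\infty$, this tends to one if $u<v$ and to zero if $u>v$. For proper $\mathcal L$ the sum in \eqref{eq:limit} is nonnegative, so $W(v)\ge0$. Right continuity gives $W\ge0$ everywhere.

For the second claim, take $\mu$ from \eqref{eq:pair} and let $U^0$ be the energy of the mixture with equal weights. Consider the affine family $U^b(x)=U^0(x)-b\operatorname{sign}(x_1)$. Then
\[
\ED_s(\mu,U^b)-\ED_s(\mu,U^0)=-b\,\E_\mu[\operatorname{sign}(x_1)]+\E_{\mu_s}\Big[\log\frac{\gamma_s*e^{-U^b}}{\gamma_s*e^{-U^0}}\Big].
\]
The logarithm is bounded in absolute value by $|b|$. As $\eta\to0$, it converges pointwise to $\log\cosh(b+\rho y_1/s)-\log\cosh(\rho y_1/s)$, and $\mu_s$ converges in total variation. So the right-hand side tends to $R(\rho^2/s,b)-R(\rho^2/s,0)$. Pointwise limits preserve convexity, hence $b\mapsto\sum_ja_jR(\rho^2u_j,b)$ is convex. Since $\ell''=\sech^2$, its second derivative at $b=-\rho^2u_i$, multiplied by $\rho$, is
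\[
\sum_j\frac{a_j}{\sqrt{2\pi u_j}}\int\sech^2(y)\exp\Big(-\frac{(y-\rho^2(u_j-u_i))^2}{2\rho^2u_j}\Big)\dd y\ \ge0 .
\]
By dominated convergence, this tends to $2a_i/\sqrt{2\pi u_i}$ as $\rho\to\infty$.
\end{proof}

The next lemma turns a small gap into information about $W-1$, by a Fourier transform in the mixture parameter $b$.

\begin{lemma}\label{lem:fourier}
Suppose that $\Delta(b):=\sum_ja_jR(u_j,b)-R(0,b)$ satisfies $|\Delta(b)|\le\varepsilon$ for all $b\in\R$. Then, for every $\omega_0\ge0$,
\[
\Big|\int_0^\infty(W(u)-1)\,\frac{e^{-u/2}}{\sqrt{1+u}}\exp\Big(-\frac{\omega_0^2\,u}{2(1+u)}\Big)\dd u\Big|\le C\varepsilon\,e^{\pi\omega_0/2}.
\]
\end{lemma}
\begin{proof}
Let $\chi(y)=e^{-y}\sech^2y=\sech y+\sech'y$. Then $-\ell'(y)-\frac12\ell''(y)=\frac12e^{-y}\chi(y)$, so by \eqref{eq:tilt},
\[
-\partial_uR(u,b)=-\E\big[(\ell'+\tfrac12\ell'')(b+Y_u)\big]=\tfrac12e^{-b}e^{-u/2}(\chi*\gamma_u)(b).
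\]
Integrating over $[u_j,\infty)$ and $[0,\infty)$ gives
\[
2e^b\Delta(b)=\int_0^\infty(W(u)-1)\,e^{-u/2}(\chi*\gamma_u)(b)\dd u .
\]
This function of $b$ is integrable because $W$ is bounded. Since $\int e^{i\omega y}\sech y\dd y=\pi\sech(\pi\omega/2)$, its Fourier transform is
\begin{equation}\label{eq:ft}
\int e^{i\omega b}\,2e^b\Delta(b)\dd b=\frac{\pi(1-i\omega)}{\cosh(\pi\omega/2)}\int_0^\infty(W(u)-1)\,e^{-u(1+\omega^2)/2}\dd u .
\end{equation}
Define
\[
m(\omega)=\frac{e^{-(\omega-\omega_0)^2/2}}{\sqrt{2\pi}}\,\frac{\cosh(\pi\omega/2)}{\pi(1-i\omega)},\qquad\hat m(b)=\int_\R m(\omega)e^{i\omega b}\dd\omega .
\]
The function $m$ is holomorphic with Gaussian decay in the strip $0\le\operatorname{Im}\omega\le2$. Its $L^1$ norm on either boundary line is at most $Ce^{\pi\omega_0/2}$. Shifting the contour gives $|\hat m(b)|\le Ce^{\pi\omega_0/2}\min\{1,e^{-2b}\}$.

Multiply \eqref{eq:ft} by $m(\omega)$, integrate over $\omega$, and apply Fubini's theorem. The left-hand side becomes $\int2e^b\Delta(b)\hat m(b)\dd b$, whose modulus is at most $C\varepsilon e^{\pi\omega_0/2}$. The right-hand side becomes the integral in the statement, because
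\[
\E\,e^{-u(\omega_0+\xi)^2/2}=(1+u)^{-1/2}\exp\Big(-\frac{\omega_0^2u}{2(1+u)}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part 1.} By scaling, assume $\sigma=2$. Let $\varepsilon=\sup_{\mathcal P}|\Gap_{\mathcal L}|$, which we may take to be finite. For $\rho=1$ and small $\eta$, the pair \eqref{eq:pair} belongs to $\mathcal P$. By \eqref{eq:limit}, the hypothesis of Lemma~\ref{lem:fourier} holds.

Let $n$ be the least integer with $n\ge6$ and $n^3\ge32(1+t)$. We change variables to
\[
x=\exp\Big(-\frac{nu}{1+u}\Big)\in(e^{-n},1],\qquad y=1-x,
\]
and put $g=e^{-u/2}(1+u)^{3/2}$. Then $0<g\le2$ everywhere, and $g\ge1$ for $u\le2$, in particular for $y\le n^{-2}$. Lemma~\ref{lem:fourier} with $\omega_0^2=2n(k+1)$ gives
\begin{equation}\label{eq:mom}
\Big|\int_{e^{-n}}^1(W-1)\,g\,x^k\dd x\Big|\le\varepsilon e^{Cn}\qquad\text{for }0\le k<3n .
\end{equation}
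Where $W\ne0$ we have $u\ge1/t$, and therefore
\[
y\ge1-e^{-n/(1+t)}\ge\tfrac12\min\{1,n/(1+t)\}\ge y_0:=16/n^2 .
\]

Let $p$ be the Fej\'er polynomial of degree $n-1$, defined by $p(\sin^2\theta)=(\sin n\theta/(n\sin\theta))^2$. On $[0,1]$ it satisfies $0\le p(y)\le\min\{1,1/(n^2y)\}$. For $y\le n^{-2}$ we have $\theta\le\pi/2n$, so $p(y)\ge4/\pi^2$ and $p(y)^3\ge1/16$. Set $q=(y_0-y)p(y)^3$. By Lemma~\ref{lem:signs}, $Wq\le0$ everywhere. Hence
\[
\int_{e^{-n}}^1(1-W)\,g\,q\dd x\ge\int_{e^{-n}}^1g\,q\dd x
\ge\frac{15}{16n^4}-2\int_{y_0}^\infty\frac{y}{(n^2y)^3}\dd y=\frac{13}{16n^4}.
\]
As a polynomial in $x$, $q$ has degree less than $3n$ and is bounded by one in absolute value on $[0,1]$. Bernstein's growth inequality says that a polynomial of degree $k$ with this bound has modulus at most $(3+2\sqrt2)^k$ on the complex unit circle. So every coefficient of $q$ is at most $6^{3n}$ in absolute value. By \eqref{eq:mom}, the left-hand side above is then at most $\varepsilon e^{Cn}$. We conclude that $\varepsilon\ge e^{-Cn}$, and $n\le C(1+t)^{1/3}$ finishes the proof.

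\emph{Part 2.} By Lemma~\ref{lem:signs}, all $a_j\ge0$. For small $\eta$, the pair $\mu=\mathcal N(0,\eta I)$, $\nu=\mathcal N(\sigma e_1/2,\eta I)$ belongs to $\mathcal P$, and
\[
\frac{\Gap_{\mathcal L}(\mu,\nu)}{\W_2^2(\mu,\nu)}=\frac{\sum_ja_j-1}{2\eta}-\sum_j\frac{a_j}{2(t_j+\eta)} .
\]
Let $\eta\to0$. If $\sum_ja_j\ne1$, the absolute value tends to infinity. Otherwise it tends to $\sum_ja_j/2t_j\ge1/2t$.
\end{proof}

\section{Aspects of Training with Finitely Many Contrastive Samples}\label{app:finite}
In this section we prove the two parts of Theorem~\ref{thm:finite}.

\subsection{The Bias of the Alternating Loss}
\begin{proof}[Proof of Theorem~\ref{thm:finite}, part 1]
In this proof, $C$ may depend on $d$, $\sigma$ and $B$. Let $a=2(\sqrt d+3)$. Choose $A\ge2ea$ so large that the bound in part 2 of Theorem~\ref{thm:main} is at most $e^{-K}\le1/M$. By \eqref{eq:nodes}, it suffices to show that
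\begin{equation}\label{eq:bias}
|\ED_s^M-\ED_s|\le CK^{2d+2}/M\qquad\text{for }A^2\sigma^2K\le s\le A^2\sigma^2K^3 .
\end{equation}
From the definitions,
\[
\ED_s^M-\ED_s=\E[\log V],\qquad V=\frac1{M+1}\sum_{i=0}^M\frac{\nu(x_i)}{\nu_s(y)} .
\]

\emph{Step 1: a conditional bound.} Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\nu_s(y)\ge\gamma_s(y)\exp\big(-\sigma\|y\|/s-2\sigma^2/s\big).
\end{equation}
Also $\nu(x_0)/((M+1)B)\le V\le B/\nu_s(y)$. Therefore
\[
\max\{1,|\log V|\}\le\Gamma:=C\big(K+\|x_0\|^2+\|y\|^2/s\big).
\]
Treating $V\ge1/2$ and $V<1/2$ separately, we get $0\le V-1-\log V\le4\Gamma(V-1)^2$.

Condition on $(x_0,y)$ and put $\eta=B/((M+1)\nu_s(y))$. The ratios $\nu(x_i)/\nu_s(y)$ for $i\ge1$ are independent with mean one, and all $M+1$ ratios lie in $[0,B/\nu_s(y)]$. So the conditional mean of $V$ is within $\eta$ of one, and its conditional variance is at most $\eta$. If $\eta\le1$, the conditional mean of $(V-1)^2$ is at most $2\eta$. If $\eta>1$, we use $|\log V|\le\Gamma$. In both cases,
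\begin{equation}\label{eq:cond}
\big|\E[\log V\mid x_0,y]\big|\le9\Gamma\min\{1,\eta\}.
\end{equation}

\emph{Step 2: averaging.} Expanding the exponential shows that $\E_\mu\exp(\|x\|/2e\sigma)\le2$. Let $\rho=a\sqrt{sK}$ and consider the event
\[
\mathcal E=\{\|y\|\le\rho,\ \|x_0\|\le8e\sigma K\}.
\]
Since $\rho\ge16e\sigma K$, the event fails only if $\|x_0\|>8e\sigma K$ or $\|\xi_0\|>a\sqrt K/2$. By Markov's inequality and Gaussian concentration, $\mathbb P(\mathcal E^c)\le3e^{-4K}$. As $\E[\Gamma^2]\le CK^2$, the Cauchy--Schwarz inequality gives $\E[\Gamma\mathbf 1_{\mathcal E^c}]\le CKe^{-2K}$.

On $\mathcal E$ we have $\Gamma\le CK^2$. For $\|y\|\le\rho$ we have $\|y\|/s\le1/(2e\sigma)$, so
\[
\mu_s(y)\le\gamma_s(y)\,\E_\mu e^{\|y\|\|x\|/s}\le2\gamma_s(y),
\]
while \eqref{eq:jensen} gives $\nu_s(y)\ge\gamma_s(y)/2$. Consequently,
\[
\E[\Gamma\eta\mathbf 1_{\mathcal E}]\le\frac{CK^2}{M}\int_{\|y\|\le\rho}\frac{\mu_s(y)}{\nu_s(y)}\dd y\le\frac{CK^2\rho^d}{M}\le\frac{CK^{2d+2}}{M}.
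\]
Averaging \eqref{eq:cond} proves \eqref{eq:bias}.
\end{proof}

\subsection{A Lower Bound for a Single Noise Scale}\label{app:finite-lower}
\begin{proof}[Proof of Theorem~\ref{thm:finite}, part 2]
Let $\mu=\mathcal N(0,I)$ and $\nu=\mathcal N(e_1,I)$. After a uniformly random permutation of $x_0,\dots,x_M$, the vector $(y,x_0,\dots,x_M)$ has density
\[
P_\mu=\Big(\frac1{M+1}\sum_{i=0}^M\mu(x_i)\Big)\prod_{i=0}^M\gamma_t(x_i-y).
\]
Define $P_\nu$ in the same way. The permutation does not change the expectation of a symmetric function, so
\[
\ED_t^M(\mu,-\log\nu)-\ED_t^M(\mu,-\log\mu)=\KL\mu\nu-\KL{P_\mu}{P_\nu}.
\]
Thus the values of $\ED_t^M-\NLL$ at the two models differ by $\KL{P_\mu}{P_\nu}$. It suffices to show that this is at least a multiple of $M^{-2/(d+2)}$.

Keeping only $y$ gives $\KL{P_\mu}{P_\nu}\ge\KL{\mu_t}{\nu_t}=1/(2+2t)$. This settles the case $t\le M^{2/(d+2)}$.

For larger $t$, let $h$ be the indicator of the unit ball and consider the symmetric statistic
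\[
S=\sum_{i=0}^Mh(x_i)-M(\gamma_t*h)(y).
\]
Before the permutation, $S$ is $h(x_0)$ plus $M$ terms that are independent and centred given $(x_0,y)$. Hence its means under $P_\mu$ and $P_\nu$ differ by $\delta_d:=\E_\mu[h]-\E_\nu[h]>0$. Under either law its second moment is at most $1+M\sup(\gamma_t*h)\le1+C_dMt^{-d/2}$. By the Cauchy--Schwarz inequality,
\[
\delta_d^2\le\int\big(\sqrt{P_\mu}-\sqrt{P_\nu}\big)^2\int S^2\big(\sqrt{P_\mu}+\sqrt{P_\nu}\big)^2
\le4\big(1+C_dMt^{-d/2}\big)\,\KL{P_\mu}{P_\nu}.
\]
For $t>M^{2/(d+2)}$ we have $Mt^{-d/2}\le M^{2/(d+2)}$, and the claim follows.
\end{proof}

\end{document}
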